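# AN ACCELERATED ALGORITHM FOR REGULAR SYSTEMS OF EQUATIONS AND INEQUALITIES, WITH AN APPLICATION IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A globally convergent algorithm is given for nonlinear equations and inequalities whose gradients are Lipschitz continuous and satisfy a uniform independence condition, with constant $\mu$, on the initial level set. The algorithm uses only values and first derivatives, needs no problem constants, and converges Q-quadratically. If the second derivatives are also Lipschitz, it reaches the region of quadratic convergence in $O(\mu^{-7/4})$ evaluations, against $O(\mu^{-2})$ for damped Newton methods. The bound does not involve the number of variables, the number of constraints or the size of the Jacobian. As $\mu\to0$ it is optimal among deterministic methods in high dimension. Hölder continuous second derivatives and an application to equality constrained minimization are also treated.

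## 1. Introduction

Our subject is the following problem, where $g:R^n\to R^m$ and $h:R^n\to R^\ell$.

**1.1** Find $x\in R^n$ with $g(x)\le0$ and $h(x)=0$.

Put $G=(g,h)$, $K=R^m_-\times\{0\}$ and $K^\circ=R^m_+\times R^\ell$. Let $\psi(u)$ be the distance from $u$ to $K$, so that $\psi$ is convex and 1-Lipschitz. The residual is $r(x)=\psi(G(x))$. For a starting point $x_0$ let $r_0=r(x_0)$ and $\Omega=\{x\mid r(x)\le r_0\}$. An *evaluation* computes $G$ and $G'$ at one point.

**1.2 Assumptions**

**1.2a** (Uniform independence) $\|G'(x)^Ty\|\ge\mu\|y\|$ for all $x\in\Omega$ and $y\in K^\circ$, where $\mu>0$.

**1.2b** (Lipschitz Jacobian) $\|G'(x)-G'(x')\|\le L\|x-x'\|$ on $R^n$.

**1.2c** (Used only for acceleration) $G\in C^2$, and $\|G''(x)-G''(x')\|\le\mu/\rho$ whenever $\|x-x'\|\le\rho$.

If $\|G''(x)-G''(x')\|\le H\|x-x'\|^{q-1}$ with $1<q\le2$, then 1.2c holds with $\rho=(\mu/H)^{1/q}$. We write

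**1.3** $\qquad\kappa=Lr_0/\mu^2,\qquad\theta=(\mu/(L\rho))^{1/2}.$

In [Huang, 1973] a stepsize was added to the local Newton methods of [Robinson, 1972] and [Pshenichnyi, 1970]. Huang's main result, Theorem 3.11, gives global R-linear convergence under hypotheses that imply 1.2a and 1.2b. His Theorem 3.18 seeks a better rate from additional smoothness.

Global methods with a quadratic final rate followed in [Garcia-Palomares and Restuccia, 1981] and [Burke and Han, 1986]. For equations, [Nesterov, 2007] and [Polyak and Tremba, 2020] showed that $O(\kappa)$ evaluations reach the region of quadratic convergence. In [Yudin and Gasnikov, 2026] the order $\kappa$ is proved optimal for Gauss–Newton-type methods under 1.2a and 1.2b, and it is reduced to $\sqrt\kappa$ for convex inequalities. See also [arXiv:2612.45365].

We show that additional smoothness shortens the global phase without any convexity. Under 1.2a–c the term $\kappa$ is replaced by

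**1.4** $\qquad\kappa\theta+\kappa^{5/6}.$

For Lipschitz second derivatives this equals

$$r_0L^{1/2}H^{1/4}\mu^{-7/4}+(Lr_0)^{5/6}\mu^{-5/3}.$$

Second derivatives are never evaluated. Not knowing $L$ and $\mu$ adds $O(1+\sqrt\kappa)$ evaluations times a logarithm.

The exponent $7/4$ is known for stationary points of one smooth function [Carmon et al., 2017], [Li and Lin, 2023], and so is its Hölder version [Marumo and Takeda, 2024]. Those methods can be applied to $\|h\|^2$, but their constants then grow with the size of $h'$. With inequalities, $r^2$ is in general not twice differentiable. The bound 1.4 holds for mixed systems and contains none of $n$, $m$, $\ell$, $\|G'\|$.

We borrow from [Cutkosky et al., 2023] the idea of comparing a sequence of displacements with one constant displacement chosen in hindsight. Derivatives at an extrapolated midpoint are used in [Patitucci et al., 2025]. What is new here is a step for which the errors telescope as vectors, so that all constraints are handled at once, together with the use of 1.2a at an averaged point.

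Section 2 describes the accelerated step. Section 3 contains the algorithm and the main theorems, and Section 4 an application. Section 5 shows that 1.4 is optimal for deterministic methods when $\kappa$ is large and $\kappa^{-1/6}\le\theta\le1$. Norms are Euclidean or induced by Euclidean norms, $C$ denotes absolute constants, and convex subproblems are assumed to be solved exactly.

## 2. An Accelerated Step for Systems of Equations and Inequalities

A damped Newton step has length of order $\mu/L$. The procedure below may travel a distance of order $N^2\mu/L$ with $N$ Jacobians.

**2.1 Algorithm (sweep).** Let a point $x$, an integer $N\ge1$ and numbers $R,\lambda>0$ be given. Put $V=R/N$, $z_0=x$ and $v_0=0$. For $k=0,\dots,N-1$ set

$$w_k=z_k+\tfrac12v_k,\qquad A_k=G'(w_k),$$

let $v_{k+1}$ solve

**2.2** $\qquad\displaystyle\min_{\|v\|\le V}\ \frac1N\psi\big(G(x)+NA_kv\big)+\frac\lambda2\|v-v_k\|^2,$

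and set $z_{k+1}=z_k+v_{k+1}$. The result is $z_N$.

Problem 2.2 is strongly convex. All $z_k$ and $w_k$ lie in the ball $B(x,R)$. We write $d_k=v_{k+1}-v_k$ and $\bar w=\frac1N\sum_kw_k$.

The number $\lambda$ estimates $L$, and a number $\sigma>0$ will estimate $\mu$. They are checked by two tests.

**2.3a** (Curvature test) For each $d\in\{d_0,\dots,d_{N-1},v_N\}$,

$$\|G(x+d)-G(x)-G'(x)d\|\le\tfrac\lambda2\|d\|^2.$$

**2.3b** (Slope test)

$$\min_{\|p\|\le R}\psi\big(G(x)+G'(\bar w)p\big)\le\max\{0,\ r(x)-\sigma R\}.$$

A sweep, both tests and the value $r(z_N)$ require at most $2N+3\le5N$ evaluations and $N+1$ convex subproblems. Under 1.2b, test 2.3a holds whenever $\lambda\ge L$. Two lemmas concern the other test.

**2.4 Lemma.** *If $\|G'(\bar w)^Ty\|\ge\sigma\|y\|$ for all $y\in K^\circ$, then 2.3b holds.*

**Proof.** We have $\psi(u)=\max_{y\in Y}y^Tu$, where $Y=\{y\in K^\circ\mid\|y\|\le1\}$. By the minimax theorem, the left side of 2.3b equals

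$$\max_{y\in Y}\big\{y^TG(x)-R\|G'(\bar w)^Ty\|\big\}\le\max_{y\in Y}\|y\|\,(r(x)-\sigma R).\qquad∎$$

**2.5 Lemma.** *If 1.2b holds and $\lambda\le2L$, then $r(\bar w)\le r(x)+3LR^2$.*

**Proof.** Comparison with $v=0$ in 2.2 gives

$$\psi(G(x)+NA_kv_{k+1})\le r(x)+\tfrac12N\lambda V^2\le r(x)+LR^2.$$

Also $\|A_k-G'(x)\|\le LR$. Hence the convex set

$$\{p\mid\|p\|\le R,\ \ \psi(G(x)+G'(x)p)\le r(x)+2LR^2\}$$

contains $0$ and every $Nv_k$. Each $w_k-x$ is a nonnegative combination of the $Nv_j$ with total weight at most $(k+\frac12)/N<1$. So the set contains each $w_k-x$, and therefore $\bar w-x$. The Taylor remainder adds at most $LR^2/2$. ∎

**2.6 Theorem (decrease in one sweep).** *Let $G\in C^2$ satisfy 1.2b. Let $N\ge2$, $\lambda\le2L$ and $R=\sigma N^2/(3\lambda)$. Suppose that tests 2.3a and 2.3b hold and that*

**2.7** $\qquad\displaystyle\sup_{z\in B(x,R)}\|G''(z)-G''(x)\|\le\frac{\sigma}{16R},\qquad8L^2R^3\le\sigma r(x).$

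*Then $r(z_N)\le r(x)-\sigma R/2$.*

**Proof.** Write $r=r(x)$, $T=G''(x)$ and $\omega=\sigma/(16R)$. The hypotheses give

**2.8** $\qquad\displaystyle\lambda V^2=\frac{\sigma R}3,\qquad\omega=\frac{3\lambda}{16N^2}\le\lambda,\qquad\sigma R\le\frac{\sigma^2r}{8L^2R^2}=\frac{9\lambda^2r}{8L^2N^4}\le\frac r2.$

For $a,b\in B(x,R)$ we have

**2.9** $\qquad\|G'(a)-G'(b)-T[a-b,\cdot\,]\|\le\omega\|a-b\|.$

*Step 1: the linearization errors telescope.* By 2.9,

$$G(z_{k+1})-G(z_k)-A_kv_{k+1}=\int_0^1\big(G'(z_k+tv_{k+1})-G'(w_k)\big)v_{k+1}\,dt=\tfrac12T[d_k,v_{k+1}]+e_k,$$

where $\|e_k\|\le\omega V^2\int_0^1(t+\frac12)\,dt=\omega V^2$. Since $T$ is symmetric,

$$2T[d_k,v_{k+1}]=T[v_{k+1},v_{k+1}]-T[v_k,v_k]+T[d_k,d_k].$$

Thus $E=G(z_N)-G(x)-\sum_kA_kv_{k+1}$ satisfies

$$E=\tfrac14T[v_N,v_N]+\tfrac14\sum_kT[d_k,d_k]+\sum_ke_k.$$

Each vector $d$ in 2.3a has norm at most $2V\le R$. So 2.3a and 2.9 give $\|T[d,d]\|\le(\lambda+\omega)\|d\|^2$. Using $\omega\le\lambda$ and $(N+\frac14)V^2\le R^2$, we obtain

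**2.10** $\qquad\displaystyle\|E\|\le\frac\lambda2\sum_k\|d_k\|^2+\frac\lambda4V^2+\omega R^2.$

*Step 2: comparison with a constant displacement.* Let $p$ attain the minimum in 2.3b, and put $u=p/N$. Then $u$ is feasible in 2.2, and strong convexity gives

$$\frac1N\psi(G(x)+NA_kv_{k+1})+\frac\lambda2\|d_k\|^2+\frac\lambda2\|u-v_{k+1}\|^2\le\frac1N\psi(G(x)+A_kp)+\frac\lambda2\|u-v_k\|^2.$$

Sum over $k$ and use the convexity of $\psi$ on the left. This gives

$$\psi\Big(G(x)+\sum_kA_kv_{k+1}\Big)+\frac\lambda2\sum_k\|d_k\|^2\le\frac1N\sum_k\psi(G(x)+A_kp)+\frac\lambda2V^2.$$

When 2.10 is added, the sums of $\|d_k\|^2$ cancel. By 2.8,

**2.11** $\qquad\displaystyle r(z_N)\le\frac1N\sum_k\psi(G(x)+A_kp)+\frac{\sigma R}4+\frac{\sigma R}{16}.$

*Step 3: averaging the Jacobians.* Let $\bar A=\frac1N\sum_kA_k$. The vectors $w_k-\bar w$ sum to zero, and their mean square length is at most $R^2$. So 2.9 gives $\|\bar A-G'(\bar w)\|\le\omega R$. By 2.3b and 2.8,

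$$\psi(G(x)+\bar Ap)\le s:=r-\sigma R+\frac{\sigma R}{16},\qquad s\ge\frac r2.$$

The vectors $(A_k-\bar A)p$ also sum to zero, and

$$\frac1N\sum_k\|(A_k-\bar A)p\|^2\le\frac1N\sum_k\|(A_k-G'(x))p\|^2\le L^2R^4.$$

Let $\zeta$ be the point of $K$ nearest to $G(x)+\bar Ap$. Then

$$\frac1N\sum_k\psi(G(x)+A_kp)^2\le\frac1N\sum_k\|G(x)+A_kp-\zeta\|^2\le s^2+L^2R^4.$$

By the Cauchy–Schwarz inequality and 2.7, the average in 2.11 is at most

$$s+\frac{L^2R^4}{2s}\le s+\frac{\sigma R}8.$$

Therefore $r(z_N)\le r-\sigma R\,(1-\frac1{16}-\frac18-\frac14-\frac1{16})=r-\sigma R/2$. ∎

## 3. The Adaptive Algorithm for Systems of Equations and Inequalities

Theorem 2.6 leaves two difficulties. The constants $L$ and $\mu$ are usually unknown, and the admissible $N$ depends on $\rho$. We meet the first by correcting $\lambda$ and $\sigma$ when a test proves them wrong, and the second by doubling $N$.

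**3.1 Algorithm.** Start with $x_0$ and positive numbers $\lambda=\lambda_0$, $\sigma=\sigma_0$. At $x_i$ put $r_i=r(x_i)$, and stop if $r_i=0$. All sweeps of iteration $i$ start at $x_i$.

**3.1a** If $r_i\le\sigma^2/(3\lambda)$, perform one sweep with $N=1$ and $R=r_i/\sigma$. Take its result as $x_{i+1}$.

**3.1b** Otherwise perform sweeps with $N=1,2,4,\dots$ and $R=\sigma N^2/(3\lambda)$ until one violates

$$r(z_N)\le r_i-\sigma R/2.$$

Take the result of the preceding sweep as $x_{i+1}$.

**3.1c** (Corrections) Immediately after each sweep, apply the tests.

- If 2.3a fails, double $\lambda$.
- If 2.3a holds, 2.3b fails and $r(\bar w)\le r_0$, halve $\sigma$.

After either correction, begin iteration $i$ again.

Throughout this section we take $\lambda_0\le L$ and $\sigma_0\ge\mu$. The first can be arranged by enlarging $L$. The second holds, for example, for $\sigma_0=\|\nabla r(x_0)\|$. Put

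$$J=\log_2(2L/\lambda_0)+\log_2(2\sigma_0/\mu).$$

Let $N_i,R_i$ be the parameters of the sweep accepted in iteration $i$. In formulas about that iteration, $\lambda$ and $\sigma$ have the values used in that sweep.

**3.2 Lemma.** *Under 1.2a and 1.2b the algorithm is well defined, $\lambda\le2L$ and $\sigma\ge\mu/2$ at all times, and there are at most $J$ corrections. Moreover*

**3.3** $\qquad\|x_{i+1}-x_i\|\le R_i,\qquad r_i-r_{i+1}\ge\sigma R_i/2,$

*and an iteration of type 3.1a satisfies*

**3.4** $\qquad r_{i+1}\le\lambda r_i^2/(2\sigma^2)\le r_i/6.$

*An attempt ended by a correction costs at most $C(1+\sqrt\kappa)$ evaluations. The completed attempt of iteration $i$ costs at most $20N_i$.*

**Proof.** The number $\lambda$ is doubled only if $\lambda<L$. By Lemma 2.4, $\sigma$ is halved only if $\sigma>\mu$. This proves the bounds on $\lambda$, $\sigma$ and the number of corrections.

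Suppose inductively that $x_i\in\Omega$. In a sweep with $N=1$ we have $\bar w=x_i$ and $\sigma R\le r_i$. If no correction follows it, both tests hold. Then 2.3a, 2.2 and 2.3b give

$$r(z_1)\le\psi(G(x_i)+A_0v_1)+\tfrac\lambda2\|v_1\|^2\le r_i-\sigma R+\tfrac\lambda2R^2.$$

Since $R\le\sigma/(3\lambda)$, this sweep achieves the decrease required in 3.1b. For $R=r_i/\sigma$ the same inequality gives 3.4.

Every sweep that achieves the decrease in 3.1b has $\sigma R\le2r_i$. Hence it has $N^2\le6\lambda r_i/\sigma^2\le48\kappa$. So the doubling stops, 3.3 holds, and $x_{i+1}\in\Omega$. The costs follow by summing $5N$ over powers of two. ∎

For $\varepsilon>0$ define

$$Q=J(1+\sqrt\kappa)+\log_2\log_2\big(4+\mu^2/(L\varepsilon)\big).$$

**3.5 Convergence theorem for algorithm 3.1.** *Let 1.2a and 1.2b hold. Then $\{x_i\}$ terminates at a solution of 1.1 or converges Q-quadratically to one. A point with $r(x_i)\le\varepsilon$ is found in at most $C(\kappa+Q)$ evaluations.*

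**Proof.** In an iteration of type 3.1b, 3.3 gives

$$N_i\le N_i^2=3\lambda R_i/\sigma\le48L(r_i-r_{i+1})/\mu^2.$$

These iterations therefore cost at most $C\kappa$ in total.

By 3.4, at most $1+\log_6(1+24\kappa)$ iterations of type 3.1a have $r_i>\mu^2/(24L)$. Once $r_i\le\mu^2/(24L)$, every iteration is of type 3.1a. The numbers $t_i=4Lr_i/\mu^2$ then satisfy $t_i\le1/6$ and $t_{i+1}\le t_i^2$. Hence the iterations of type 3.1a and the discarded attempts together cost at most $CQ$.

By 3.3, $\|x_{i+1}-x_i\|\le4(r_i-r_{i+1})/\mu$. So an infinite sequence converges to a point $\bar x$ with $r(\bar x)=0$, and $\|x_i-\bar x\|\le4r_i/\mu$. For large $i$,

$$\|x_{i+1}-\bar x\|\le16Lr_i^2/\mu^3.$$

Since $r$ is locally Lipschitz, $r_i=O(\|x_i-\bar x\|)$. The convergence is therefore Q-quadratic. ∎

The next theorem is the main result. The algorithm is unchanged and is not told $\rho$.

**3.6 Theorem (accelerated global phase).** *Let 1.2a, 1.2b and 1.2c hold. Then algorithm 3.1 finds a point with $r(x_i)\le\varepsilon$ in at most*

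$$C\big(\kappa\theta+\kappa^{5/6}+Q\big)$$

*evaluations.*

**Proof.** By the preceding proof, it suffices to bound $\sum N_i$ over the iterations of type 3.1b. For these put $\delta_i=\sigma R_i/2\le r_i-r_{i+1}$. Then

**3.7** $\qquad N_i=(3\lambda R_i/\sigma)^{1/2}\le C\,\delta_i\,L^{1/2}\mu^{-3/2}R_i^{-1/2}.$

In such an iteration, the sweep with $2N_i$ steps and radius $4R_i$ caused no correction but failed to achieve the decrease. We claim that one of the following holds:

(i) $4R_i>\rho/32$;

(ii) $8L^2(4R_i)^3>\sigma r_i$;

(iii) $3L(4R_i)^2>r_0-r_i$.

Suppose none does. Since (iii) fails, Lemma 2.5 puts the point $\bar w$ of that sweep in $\Omega$. As there was no correction, both tests held. Since (i) and (ii) fail, 1.2c and $\sigma\ge\mu/2$ give 2.7 for the radius $4R_i$. Theorem 2.6 then gives the decrease, a contradiction.

We sum 3.7 over each of the three classes.

In class (i), $\sum\delta_i\le r_0$ gives the bound $Cr_0L^{1/2}\mu^{-3/2}\rho^{-1/2}=C\kappa\theta$.

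In class (ii), $R_i^{-1/2}\le C(L^2/(\mu r_i))^{1/6}$, and

$$\sum\delta_ir_i^{-1/6}\le\int_0^{r_0}t^{-1/6}\,dt.$$

The sum of the $N_i$ is at most $CL^{5/6}\mu^{-5/3}r_0^{5/6}=C\kappa^{5/6}$.

For class (iii), let $D_i$ be the sum of the $\delta_j$ over iterations $j\le i$ of type 3.1b. Then $D_i\le r_0$ and $D_i\le r_0-r_i+\delta_i$. From $\sigma\le3\lambda R_i$ we get $\delta_i\le3LR_i^2$. Hence $D_i\le51LR_i^2$, that is, $R_i^{-1/2}\le C(L/D_i)^{1/4}$. Since

$$\sum\delta_iD_i^{-1/4}\le\int_0^{r_0}t^{-1/4}\,dt,$$

this class contributes at most $C\kappa^{3/4}\le C(1+\kappa^{5/6})$. ∎

**3.8 Remark.** If $G''$ is Hölder continuous with exponent $q-1\in(0,1]$ and constant $H$, then

$$\kappa\theta=r_0L^{1/2}H^{1/(2q)}\mu^{-(3q+1)/(2q)}.$$

The algorithm needs neither $q$ nor $H$. Note also that the proofs use only that $K$ is a closed convex cone with polar $K^\circ$. Theorems 3.5 and 3.6 therefore cover semidefinite constraints as well.

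**3.9 Remark.** Two of Huang's hypotheses had to be changed.

He assumes that $\Omega$ is compact and that the independence condition holds at each of its points. This implies 1.2a, but it is impossible when $m\ge1$. Indeed, the solution set would be nonempty and compact, and the Fritz John multipliers at a minimizer of $\max_jg_j$ on it would violate independence. We therefore keep the uniform constant and drop compactness.

His condition 3.19 asks that $\nabla(h_j^2)$ be Hölder continuous with exponent $q>1$, which forces $h_j$ to be constant. The Hölder condition on $G''$ is a meaningful form of smoothness of order $q>1$ for the gradients.

## 4. An Application in Nonlinear Programming

We combine the sweep with the target-following idea of [Cartis et al., 2014]. Their first-order method finds approximate critical points of the following problem, without a constraint qualification, in $O(\varepsilon^{-2})$ evaluations.

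**4.1** Minimize $f(x)$ subject to $h(x)=0$.

Assume that the first and second derivatives of $(f,h)$ are Lipschitz with known constants $L$ and $H$. Fix tolerances $\varepsilon,\delta>0$. Suppose that $\|h(x_0)\|\le\delta$, and that $f\ge f_*$ wherever $\|h\|\le\delta$. Put

$$R_*=\min\big\{(\varepsilon/(16H))^{1/2},\ (\varepsilon\delta/(8L^2))^{1/3}\big\}.$$

Assume that $R_*\ge4\varepsilon/(3L)$, as is the case for small $\varepsilon=\delta$. Let $N\ge2$ be the largest integer for which $R:=\varepsilon N^2/(3L)\le R_*$.

**4.2 Algorithm.** At $x_i$ put

$$t_i=f(x_i)-(\delta^2-\|h(x_i)\|^2)^{1/2}.$$

Perform a sweep for the system $f-t_i\le0$, $h=0$, with parameters $N$, $R$, $\lambda=L$ and $\sigma=\varepsilon$. If 2.3b fails, return $\bar w$. Otherwise set $x_{i+1}=z_N$.

**4.3 Convergence theorem.** *Under the assumptions of this section, let $\Delta=f(x_0)-f_*+\delta$. Algorithm 4.2 stops after at most*

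$$C\Delta\big(L^{1/2}H^{1/4}\varepsilon^{-7/4}+L^{5/6}\delta^{-1/6}\varepsilon^{-5/3}\big)$$

*evaluations. The returned point satisfies $\|h(\bar w)\|\le2\delta$, and*

$$\|y_0\nabla f(\bar w)+h'(\bar w)^Ty\|<\varepsilon$$

*for some unit vector $(y_0,y)$ with $y_0\ge0$. For $\delta=\varepsilon$ the cost is $O(\varepsilon^{-11/6})$.*

**Proof.** The residual at $x_i$ equals $\delta$. Test 2.3a and condition 2.7 always hold. If 2.3b holds too, Theorem 2.6 shows that the residual at $x_{i+1}$ for the target $t_i$ is at most $\delta-\varepsilon R/2$. In particular $\|h(x_{i+1})\|\le\delta$.

The residual is nonincreasing and 1-Lipschitz in the target, so $t_{i+1}\le t_i-\varepsilon R/2$. All targets lie in $[f_*-\delta,f(x_0)]$, and $\varepsilon R\le\delta/2$ by 2.8. Hence there are at most $3\Delta/(\varepsilon R)$ sweeps. Each costs at most $5N=5(3LR/\varepsilon)^{1/2}$, and $R\ge R_*/4$. This gives the count.

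At termination, Lemma 2.4 supplies the multipliers. Lemma 2.5 gives $\|h(\bar w)\|\le\delta+3LR^2$, and $LR^2\le\varepsilon\delta/(8LR)\le3\delta/32$. ∎

## 5. Worst-Case Test Problems

In place of numerical experiments we give problems on which no deterministic method improves the term $\kappa\theta$. The construction adapts the chain of [Carmon et al., 2021] and the rotation argument of [Nemirovsky and Yudin, 1983]. To our recollection, the sharp exponent $7/4$ for stationary points was obtained with block chains in [Zhou, 2026], and we claim no priority for that idea. The version for equations needed here is proved in full.

Fix a smooth function $W\ge0$, with $W''$ and $W'''$ bounded, such that

- $W(t)=2(t-1)^2$ for $t\ge3/4$;
- $W(0)=4$ and $W'(0)=0$;
- $W'\le0$ on $(-\infty,3/4]$, and $W'\le-1$ on $(-\infty,-1/8]\cup[1/8,3/4]$.

**5.1 Test function.** For integers $S\ge1$ and $P\ge18$ put $D=(P-1)S$. For $x=(x_0,\dots,x_D)$ let $s_i=x_i$ if $S$ divides $i$, and $s_i=\sqrt S\,x_i$ otherwise. Define

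$$f(x)=\tfrac12(s_0-1)^2+\frac S2\sum_{i=1}^D(s_i-s_{i-1})^2+\sum_{j=0}^{P-1}W(s_{jS}).$$

Then $f(0)=4P+\frac12$. The quadratic part has Hessian of norm at most $5S^2$, and the remaining part has a diagonal Hessian. Hence there is an absolute constant $B\ge1$ with

**5.2** $\qquad\|f''(x)\|\le BS^2,\qquad\|f''(x)-f''(x')\|\le B\min\{1,\|x-x'\|\}.$

**5.3 Lemma.** *If $\|\nabla f(x)\|\le1/30$, then $f(x)<2P$.*

**Proof.** Put $t_j=s_{jS}$, $t_{-1}=1$ and $t_P=t_{P-1}$. Let $\varphi_i=S(s_i-s_{i-1})$ for $1\le i\le D$, with $\varphi_0=s_0-1$ and $\varphi_{D+1}=0$.

If $S$ does not divide $i$, then $\partial f/\partial x_i=\sqrt S(\varphi_i-\varphi_{i+1})$. By the Cauchy–Schwarz inequality, the $S$ numbers $\varphi_i$ with $(j-1)S<i\le jS$ differ from one another by at most $1/30$. Their mean is $t_j-t_{j-1}$. For $i=jS$ we have $\partial f/\partial x_i=\varphi_i-\varphi_{i+1}+W'(t_j)$. Therefore

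**5.4** $\qquad|t_{j+1}-2t_j+t_{j-1}-W'(t_j)|\le1/10\qquad(0\le j\le P-1).$

At an index minimizing $t_j$, a value $t_j\le-1/8$ would make the second difference nonnegative while $W'(t_j)\le-1$. This contradicts 5.4, so all $t_j>-1/8$. The same argument at a maximum gives $t_j<5/4$.

Suppose that $j$ is the first index with $t_j<3/4$. If $t_j\ge1/8$, then 5.4 gives $t_{j+1}<\frac34-1+\frac1{10}$. If $t_j<1/8$, it gives $t_{j+1}<\frac14-\frac34+\frac1{10}$. In both cases $t_{j+1}<-1/8$, which is impossible.

Thus all $t_j$ lie in $[3/4,5/4]$, and $|\varphi_i|\le\frac12+\frac1{30}$. It follows that

$$f(x)\le\tfrac1{32}+\tfrac12(P-1)\big(\tfrac12+\tfrac1{30}\big)^2+\tfrac P8<2P.\qquad∎$$

**5.5 Theorem (lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $L,\mu,\rho,r_0>0$, define $\kappa$ and $\theta$ by 1.3, and suppose that $\theta\le1$ and $\kappa\theta^2\ge C$. Then there is a dimension $n$ such that, for every deterministic method that starts at $0$ and uses values and gradients, some equation $h(x)=0$ with $h:R^n\to R$ has these properties:*

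1. *$0<h(0)\le r_0$, and 1.2a and 1.2b hold;*
2. *$\|h''(x)-h''(x')\|\le(\mu/\rho)\min\{1,\|x-x'\|/\rho\}$ for all $x,x'$;*
3. *$h\ge r_0/4$ at each of the first $c\kappa\theta$ points produced by the method.*

**Proof.** Put

$$b=30B\rho,\qquad a=30\mu b,\qquad S=\lfloor1/\theta\rfloor,\qquad P=\lfloor r_0/a\rfloor.$$

Since $r_0/a=\kappa\theta^2/(900B)$, we have $P\ge18$ when $C$ is large enough. Let $n=2(D+1)$. For a matrix $U$ with orthonormal columns $u_0,\dots,u_D\in R^n$, set

$$h(x)=a\big(f(U^Tx/b)-3P-\tfrac12\big).$$

Then $h(0)=aP\in[r_0/2,r_0]$. On $\Omega=\{|h|\le aP\}$ the value of $f$ exceeds $2P$. Lemma 5.3 therefore gives $\|\nabla h\|>a/(30b)=\mu$ there. As $aB/b^2=\mu/\rho$, 5.2 gives $\|h''\|\le\mu S^2/\rho\le L$ and also property 2.

If the coordinates of a point with indices $i\ge k$ vanish, then $\partial f/\partial x_i=0$ there for $i>k$, because $W'(0)=0$. Let $\xi_0=0,\xi_1,\dots$ be the points produced by the method, where a final output is repeated. For $k=0,\dots,D$ in turn, choose $u_k$ orthogonal to $u_0,\dots,u_{k-1}$ and to $\xi_0,\dots,\xi_k$.

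The coordinates of $U^T\xi_k$ with indices $i\ge k$ then vanish. So the value and gradient of $h$ at $\xi_k$ depend only on $u_0,\dots,u_k$, and the construction is consistent.

At $\xi_k$, at least $P-\lceil k/S\rceil$ of the terms $W(s_{jS})$ equal 4. For $k\le PS/16$ this gives

$$h(\xi_k)\ge a\big(\tfrac34P-\tfrac92\big)\ge aP/2\ge r_0/4.$$

Finally, $PS/16\ge c\kappa\theta$. ∎

**5.6 Remark.** Property 2 implies 1.2c. It also implies the Hölder condition of Remark 3.8 with $H=\mu/\rho^q$. Hence the bound 1.4 is optimal up to a constant factor whenever $\kappa$ is large and $\kappa^{-1/6}\le\theta\le1$.

For fixed $L,H,r_0>0$ and $1<q\le2$, this range includes all sufficiently small $\mu$. The deterministic, dimension-independent complexity of the global phase is then

$$\Theta\big(r_0L^{1/2}H^{1/(2q)}\mu^{-(3q+1)/(2q)}\big).$$

We do not know whether the term $\kappa^{5/6}$ is necessary when $\theta<\kappa^{-1/6}$, for example for quadratic systems.
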